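\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\begin{document}
\title{Temporal EFX with Strong Binary Valuations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Temporal EFX with Strong Binary Valuations}
\institute{}
\maketitle

\begin{abstract}
This paper studies the division of indivisible goods that arrive on a known schedule, where the cumulative allocation has to be fair after every round. The main theorem of Choi and Li states that Temporal Envy-Freeness Up to Any Good (TEFX) can be achieved in finite time under strong binary valuations: values are additive, each good is worth $0$ or $1$ to each agent, and each good is worth $1$ to someone. Their argument analyzes a greedy algorithm with nested backtracking.

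We prove the full theorem by a single exchange, with no auxiliary lemma and no induction. Whenever fairness fails, moving one good lexicographically decreases the sequence that lists, round by round, the sum of the squared bundle sizes. A separate short argument shows that, in the same setting, a TEFX allocation can be computed in polynomial time.

\keywords{Temporal Fair Division \and EFX \and Binary Valuations.}
\end{abstract}

\section{Introduction}
Fair division asks how to share resources among agents with different preferences. In applications such as food banks~\cite{aleksandrov2015}, the resources come in over a period of time, and a fair final outcome may leave an agent badly treated for most of that period. Temporal fair division~\cite{he2019,elkind2025,cookson2025} therefore asks a planner, who knows the schedule of arrivals, for one allocation that is fair at the end of every round.

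This is a demanding requirement. Fair allocations of different prefixes of the schedule need not agree on the goods they have in common, and Temporal Envy-Freeness Up to Any Good (TEFX) can be unattainable even for two agents with identical valuations~\cite{elkind2025}. Choi and Li~\cite[Theorem~1]{choi2026} identified an exception for any number of agents. If the valuations are \emph{strong binary}, that is, additive with values in $\{0,1\}$ and with no good worthless to everyone, then a TEFX allocation exists and can be found in finite time.

Their algorithm allocates greedily. When fairness fails, it changes the owner of an earlier good and replays the later rounds, which may cause further backtracking. The analysis has to control these replays, and it takes two invariants and four lemmas, with one induction for correctness and another for termination. Our question is thus \textit{whether the theorem can be proved without ever replaying the sequence of goods}.

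\subsection{Our Contribution}
We show that it can. Table~\ref{tab:results} compares our results with the earlier one.

In Section~\ref{sec:strongbinval}, we give our main contribution, a short self-contained proof of the theorem of Choi and Li (Theorem~\ref{thm:main}). It covers any number of agents, of rounds, and of goods per round. The move that we use comes from their algorithm: the envious agent takes the most recent good that she likes from the envied bundle. They also use a lexicographic potential, namely the sorted vector of utilities in one round. Our new ingredient is a potential whose coordinates are the \emph{rounds}. The move by itself decreases this potential, so the greedy rule, the replays and the invariants all become unnecessary.

In the same section, we recover their corollary on the Temporal Maximin Share (TMMS), and we improve finite time to polynomial time under the same assumptions (Theorem~\ref{thm:poly}). The improvement is proved in the appendix and plays no part in Theorem~\ref{thm:main}.

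\begin{table}
\centering
\caption{TEFX for any number of agents with strong binary valuations}
\label{tab:results}
\begin{tabular}{|l|l|l|}
\hline
 & Method & Time \\
\hline
Choi and Li~\cite{choi2026} & Greedy rule with backtracking and replay & Finite \\
\hline
Theorem~\ref{thm:main} & Transfers of one good & Finite \\
\hline
Theorem~\ref{thm:poly} & Layers of matchings & Polynomial \\
\hline
\end{tabular}
\end{table}

\subsection{Related Works}
The closest work is that of Choi and Li~\cite{choi2026}; we know of no other proof of their theorem for an arbitrary number of agents. In an earlier paper~\cite{choi2026scheduling}, they obtained TEFX in polynomial time for two agents with binary values, allowing goods that are worthless to both. He et al.~\cite{he2019} showed that an informed planner can always maintain envy-freeness up to one good (EF1) for two agents, but not for three. Elkind et al.~\cite{elkind2025} defined TEFX and showed that a greedy rule maintains EF1 under generalized binary valuations. Cookson et al.~\cite{cookson2025} combined cumulative fairness with fairness within each round, and Chen~\cite{chen2026} gave approximate temporal guarantees for general additive valuations.

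For a single round with binary valuations, Amanatidis et al.~\cite{amanatidis2021} obtained EFX by maximizing the Nash welfare. Passing a good from a larger bundle to a smaller one is a standard step in such arguments, and the sum of squared loads is a standard measure of balance; see Harvey et al.~\cite{harvey2006}. Our proof carries this exchange over to many rounds. Finally, the layers in Theorem~\ref{thm:poly} are successive greedy bases~\cite{edmonds1971} in a transversal matroid, and allocating goods by successive matchings is a familiar idea, used for instance by Brustle et al.~\cite{brustle2020}. Our proofs do not invoke any of these results.

\section{Preliminaries}
We follow the notation of~\cite{choi2026} and write $[k]=\{1,\dots,k\}$. An instance $\mathcal{I}=(N,T,\{O_t\}_{t\in[T]},v)$ has agents $N=[n]$ and disjoint finite sets of goods $O_1,\dots,O_T$, where $O_t$ arrives in round $t$. Let $O^t=O_1\cup\dots\cup O_t$, $O=O^T$ and $m=|O|$. Agent $i$ has a nonnegative additive valuation $v_i$, so $v_i(S)=\sum_{g\in S}v_i(g)$. The whole instance is known in advance.

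An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of all of $O$ into possibly empty bundles. After round $t$, agent $i$ holds $A_i^t=A_i\cap O^t$.

\begin{definition}[Temporal Envy-Freeness Up to Any Good (TEFX)]
An allocation $A$ is TEFX if $v_i(A_i^t)\ge v_i(A_j^t\setminus\{h\})$ for all $t\in[T]$, all $i,j\in N$ and all $h\in A_j^t$.
\end{definition}

This is EFX~\cite{caragiannis2019} in every round. As in~\cite{choi2026}, we use the stronger form, in which the removed good $h$ may have value $0$ for agent $i$. The maximin share~\cite{budish2011} has a similar temporal version.

\begin{definition}[Temporal Maximin Share Fairness (TMMS)]
An allocation $A$ is TMMS if, for all $t\in[T]$ and $i\in N$, every partition of $O^t$ into $n$ possibly empty bundles has a bundle $S$ with $v_i(S)\le v_i(A_i^t)$.
\end{definition}

A vector is \emph{lexicographically smaller} than another if it is smaller in the first coordinate where the two differ.

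\section{Strong Binary Valuation}\label{sec:strongbinval}
We say that agent $i$ \emph{likes} good $g$ if $v_i(g)=1$.

\begin{definition}[Strong Binary Valuation~\cite{choi2026}]
An instance has strong binary valuations if $v_i(g)\in\{0,1\}$ for all $i\in N$ and $g\in O$, and every good is liked by at least one agent.
\end{definition}

An allocation is \emph{non-wasteful} if every good goes to an agent who likes it. Under strong binary valuations such an allocation exists, and it satisfies $v_i(A_i^t)=|A_i^t|$ for all $i$ and $t$.

Algorithm~\ref{alg:transfer} starts from any non-wasteful allocation and responds to each violation by moving one good. All choices, including ties, are arbitrary. The transfers only edit the plan: the goods are handed out according to the final allocation and are never taken back.

\begin{algorithm}
\caption{TEFX by transfers of one good}
\label{alg:transfer}
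\textbf{Input}: An instance $\mathcal{I}$ with strong binary valuations\\
\textbf{Output}: A non-wasteful TEFX allocation $A$
\begin{algorithmic}[1]
\State $A\gets$ any non-wasteful allocation
\While{$v_i(A_i^t)<v_i(A_j^t\setminus\{h\})$ for some $t\in[T]$, $i,j\in N$ and $h\in A_j^t$}
  \State $g\gets$ a latest-arriving good among those in $A_j^t$ that $i$ likes
  \State Move $g$ from $A_j$ to $A_i$
\EndWhile
\end{algorithmic}
\end{algorithm}

We measure progress by the vector
\[
\Phi(A)=\bigl(\Phi_1(A),\dots,\Phi_T(A)\bigr),
\qquad\text{where}\qquad
\Phi_r(A)=\sum_{a\in N}|A_a^r|^2 .
\]
A transfer makes the bundle sizes more balanced in the round of the violation, and no less balanced in any earlier round. It may unbalance later rounds, which is why we compare these vectors lexicographically.

\begin{example}
We add two goods to Example~1 of~\cite{choi2026}. There are two agents, and good $g_t$ arrives in round $t\in[4]$. Both agents like $g_1$, only agent $1$ likes $g_2$, and only agent $2$ likes $g_3$ and $g_4$. A non-wasteful allocation is determined by the owner of $g_1$.

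If agent $1$ owns $g_1$, then $\Phi=(1,4,5,8)$ and EFX fails in round $2$. Moving $g_1$ to agent $2$ gives a TEFX allocation with $\Phi=(1,2,5,10)$. Note that neither allocation is the most balanced one in all rounds at once.
\end{example}

\begin{theorem}\label{thm:main}
Every instance with strong binary valuations has a non-wasteful TEFX allocation, and Algorithm~\ref{alg:transfer} finds one after fewer than $n^m$ transfers.
\end{theorem}
\begin{proof}
The allocation stays non-wasteful, and it is TEFX when the loop ends. There are only $n^m$ allocations, so it suffices to show that every transfer makes $\Phi$ lexicographically smaller.

Consider a transfer that turns $A$ into $B$, with $t,i,j,h,g$ as in the algorithm, and let $k=|A_i^t|=v_i(A_i^t)$. The violation says that $i$ likes at least $k+1$ goods of $A_j^t\setminus\{h\}$. In particular, $g$ exists, $i\ne j$, and $|A_j^t|\ge k+2$.

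Let $s\le t$ be the round in which $g$ arrives. By the choice of $g$, those $k+1$ goods have all arrived by round $s$. Hence
\[
|A_j^r|\;\ge\;k+1\;\ge\;|A_i^r|+1\qquad\text{for } s\le r\le t,
\]
and the first inequality is strict for $r=t$. For $r<s$ we have $\Phi_r(B)=\Phi_r(A)$, as $g$ has not yet arrived. For $s\le r\le t$, agent $i$ gains one good and agent $j$ loses one, so
\[
\Phi_r(B)-\Phi_r(A)\;=\;2\bigl(|A_i^r|+1-|A_j^r|\bigr)\;\le\;0,
\]
with strict inequality for $r=t$. Thus $\Phi(B)$ is lexicographically smaller than $\Phi(A)$. \qed
\end{proof}

The consequence for maximin shares, due to Choi and Li~\cite[Corollary~1]{choi2026}, follows by counting.

\begin{corollary}\label{cor:tmms}
In an instance with strong binary valuations, TEFX implies TMMS. In particular, the output of Algorithm~\ref{alg:transfer} is TMMS.
\end{corollary}
\begin{proof}
Let $A$ be TEFX, fix $i$ and $t$, and let $k=v_i(A_i^t)$. Every other bundle $A_j^t$ is worth at most $k+1$ to $i$, so $v_i(O^t)<n(k+1)$. As values are integers, every partition of $O^t$ into $n$ bundles has a bundle worth at most $k$ to $i$. \qed
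\end{proof}

The bound in Theorem~\ref{thm:main} is exponential, as is the bound on the number of states in~\cite{choi2026}. For an efficient algorithm, we first sort the goods into layers, where layer $\ell$ is to supply the $\ell$-th good of each bundle, and choose the owners only afterwards. The algorithm and its proof are in Appendix~\ref{app:poly}.

\begin{theorem}\label{thm:poly}
For instances with strong binary valuations, a non-wasteful allocation that is both TEFX and TMMS can be found in polynomial time.
\end{theorem}

\section{Discussion and Future Works}
Under strong binary valuations, TEFX follows from the same exchange as static EFX, once two choices are made. Moving the latest liked good ensures that the earlier rounds do not become less balanced, and ordering the rounds lexicographically makes the later rounds irrelevant.

We leave two questions. First, we do not know whether Algorithm~\ref{alg:transfer} itself stops after polynomially many transfers under a suitable rule for choosing violations. Second, like the theorem of Choi and Li, our results assume that every good is liked by someone. It would be interesting to know whether this assumption can be dropped for three or more agents.

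\appendix
\section{Appendix}
\subsection{Algorithm and Proof of Theorem~\ref{thm:poly}}\label{app:poly}
A set of goods is \emph{matchable} if its goods can be given to distinct agents, each of whom likes the good she receives. Every single good is matchable, and so is every subset of a matchable set.

\begin{algorithm}
\caption{TEFX by layers of matchings}
\label{alg:layers}
\textbf{Input}: An instance $\mathcal{I}$ with strong binary valuations\\
\textbf{Output}: A non-wasteful TEFX allocation $A$
\begin{algorithmic}[1]
\State $L_1,\dots,L_m\gets\emptyset$
\For{each good $x$ in order of arrival, with ties broken arbitrarily}
  \State Add $x$ to the first layer $L_\ell$ for which $L_\ell\cup\{x\}$ is matchable
\EndFor
\For{$\ell=1$ to $m$}
  \State Give the goods of $L_\ell$ to distinct agents who like them
\EndFor
\end{algorithmic}
\end{algorithm}

Some layer is empty whenever a good is to be placed, so Algorithm~\ref{alg:layers} is well defined and returns a non-wasteful allocation $A$. It computes at most $m^2+m$ maximum matchings in bipartite graphs with at most $2n+1$ vertices, and each takes polynomial time~\cite{hopcroft1973}. By Corollary~\ref{cor:tmms}, it remains to show that $A$ is TEFX.

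Fix a round $t$ and write $L_\ell^t=L_\ell\cap O^t$. For $x\in L_p^t$ and $q<p$, we have two facts.
\begin{enumerate}
\item[(a)] \emph{The set $L_q^t\cup\{x\}$ is not matchable.} It contains the set that failed the test for layer $q$ when $x$ was placed.
\item[(b)] \emph{Every agent who likes $x$ owns a good of $L_q^t$.} Otherwise, giving $x$ to that agent and leaving the goods of $L_q^t$ with their owners would contradict~(a).
\end{enumerate}
Each agent $a$ owns at most one good per layer. Applying (b) to her own goods shows that $A_a^t$ consists of exactly one good from each of the first $|A_a^t|$ layers.

Suppose that $v_i(A_i^t)<v_i(A_j^t\setminus\{h\})$ for some $i,j\in N$ and $h\in A_j^t$, and let $k=|A_i^t|$. Then $i$ owns no good of $L_{k+1}^t$, so by (b) she likes no good of $L_p^t$ with $p>k+1$. However, she likes at least $k+1$ goods of $A_j^t$, and these lie in distinct layers. Hence she likes the good $g$ that $j$ owns in $L_{k+1}^t$. Moreover, $|A_j^t|\ge k+2$, so $j$ also owns a good $x\in L_{k+2}^t$. Give $g$ to $i$ and $x$ to $j$, and leave the other goods of $L_{k+1}^t$ with their owners. This shows that $L_{k+1}^t\cup\{x\}$ is matchable, contradicting~(a). \qed

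\end{document}
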